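# Minimax convergence rates from a misspecified total variation penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total variation penalty of order $k$ may be applied to a regression function whose variation is bounded only at a lower order $\ell$. Bannick and Simon (2023) bounded the resulting mean squared error by $n^{-2k(2\ell-1)/(4k\ell-1)}$, which is slower than the minimax rate. We find the exact rate of the same estimator in every $L_p$ loss, $1\le p<\infty$, and show that it is minimax if and only if $p\le 1+\ell/k$. The excess error is therefore concentrated on a small set. Using this fact, we combine $O(\log n)$ misspecified fits into an estimator with mean squared error of order $n^{-2\ell/(2\ell+1)}$. This is the minimax rate, attained with no logarithmic factor and no knowledge of $\ell$.

## 1 Introduction

Consider recovering a function $f^*$ on $[0,1]$ from
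$$y_i=f^*(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where the errors are independent and $E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. Write $P_k(f)$ for the total variation of $f^{(k-1)}$, and $\mathcal F_k$ for the class on which it is finite. The locally adaptive regression spline of Mammen and van de Geer (1997) is
$$\hat f_\lambda\in\arg\min_{f\in\mathcal F_k}\ \tfrac12\|y-f\|_n^2+\lambda P_k(f). \tag{2}$$
We measure error by $\|g\|_{n,p}=\{n^{-1}\sum_i|g(x_i)|^p\}^{1/p}$, with $\|g\|_n=\|g\|_{n,2}$.

When $f^*\in\mathcal F_k$, this estimator has the minimax mean squared error (MSE) $n^{-2k/(2k+1)}$. Its discrete version, trend filtering, has a similar theory (Tibshirani, 2014; Guntuboyina et al., 2020; Ortelli and van de Geer, 2021).

Simon and Shojaie (2021) studied the misspecified case, in which $f^*\in\mathcal F_\ell$ for some $\ell<k$. Bannick and Simon (2023) sharpened their MSE bound to $n^{-2k(2\ell-1)/(4k\ell-1)}$ and conjectured that this is tight. Miller and Hohage (2022) treat oversmoothing penalties by interpolation of Banach spaces; for direct observations, their Besov results also concern $L_2$ loss. The rate of Bannick and Simon misses the minimax rate over $\mathcal F_\ell$ by a power of $n$, and their tuning parameter depends on $\ell$.

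We improve their theorem in two ways, summarized in Table 1. Theorem 2 gives the exact rate of (2) for every finite $p$. It contains their theorem at $p=2$, is strictly faster for every $p<2$, and is minimax for $p\le1+\ell/k$. Theorem 3 reaches the minimax rate in MSE itself, for all $\ell\le k$ at once, by thresholding the differences between solutions of (2).

**Table 1.** Rates for the squared loss $\|\cdot\|_{n,p}^2$ when $f^*\in\mathcal F_\ell$ and the penalty has order $k>\ell$.

| | $1\le p\le1+\ell/k$ | $p=2$ | Tuning uses $\ell$ |
|---|---|---|---|
| Bannick and Simon (2023) | $n^{-2k(2\ell-1)/(4k\ell-1)}$ | $n^{-2k(2\ell-1)/(4k\ell-1)}$ | yes |
| Theorem 2 (one fit) | $n^{-2\ell/(2\ell+1)}$ | $n^{-2k(2\ell-1)/(4k\ell-1)}$, sharp | yes |
| Theorem 3 (combined fits) | $n^{-2\ell/(2\ell+1)}$ | $n^{-2\ell/(2\ell+1)}$ | no |
| Minimax rate | $n^{-2\ell/(2\ell+1)}$ | $n^{-2\ell/(2\ell+1)}$ | |

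The minimax rates themselves are classical, as is adaptation by wavelet and kernel methods (Donoho and Johnstone, 1995; Juditsky, 1997; Lepski et al., 1997). For first-order variation, del Álamo et al. (2021) obtain nearly minimax $L_p$ rates from a constrained estimator. Our question is what can be achieved with the solutions of (2) when $k$ is too large.

## 2 Preliminaries

We first recall the result to be improved. It is not used in our proofs.

**Theorem 1 (Theorem 2 of Bannick and Simon, 2023).** *If $f^*\in\mathcal F_\ell$, $\ell<k$, and $\lambda$ is a suitable multiple of $n^{-2k(k+\ell-1)/(4k\ell-1)}$, then*
$$\|\hat f_\lambda-f^*\|_n^2=O_p\{n^{-2k(2\ell-1)/(4k\ell-1)}\}.$$

Its proof, which also uses sub-Gaussian errors, compares the objective in (2) at $\hat f_\lambda$ and at a kernel smoothing of $f^*$. This controls the total squared error, but does not show where the error occurs. We instead perturb $\hat f_\lambda$ within one window at a time.

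Throughout, $k\ge2$ and $1\le\ell\le k$ are integers, $1\le p<\infty$, $V>0$, and $n$ is sufficiently large. The risk of an estimator $\hat f$ is
$$\mathcal R_p(\hat f)=\sup_{P_\ell(f^*)\le V}\big(E\|\hat f-f^*\|_{n,p}^p\big)^{1/p}.$$
We use the exponents
$$a=k+\ell-1,\qquad s=\ell-1+\frac1p,\qquad p_*=1+\frac\ell k,\qquad \beta=\min\Big(\frac{\ell}{k+\ell},\frac sa\Big).$$
The first entry attains the minimum exactly when $p\le p_*$.

A function $f\in\mathcal F_k$ is continuous, and its distributional derivative $D^kf$ is a signed measure on $(0,1)$ with total variation $P_k(f)$. A minimizer in (2) exists (Mammen and van de Geer, 1997), and its values at the design points are unique by strict convexity. We fix any minimizer and write $\nu_\lambda=|D^k\hat f_\lambda|$.

Let $\Pi$ denote the polynomials of degree less than $k$. Adding a member of $\Pi$ to the data adds it to the fit. After subtracting a Taylor polynomial of degree $\ell-1$, we may therefore assume $|f^*|\le V$. Then $\max_i|y_i|\le W$, where $W=V+\max_i|\epsilon_i|$.

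Finally, define
$$I(x,h)=[x-h,x+h]\cap[0,1],\qquad S_I(z)=\max_{J\subset I}\Big|\frac1n\sum_{x_i\in J}z_i\Big|,$$
where the maximum is over intervals. Constants $c,C$ depend only on $k$ in Lemmas 1 and 2 and in Appendix A. Elsewhere they may also depend on $\ell,p,\sigma,V$ and on the constant $\kappa$ introduced below.

## 3 Improved convergence rates using local approximation

For $0<h\le1/4$, call $(x,h)$ *quiet* if
$$(2h)^{k-1}S_{I(x,h)}(y-q)\le\lambda/2\quad\text{for some }q\in\Pi. \tag{3}$$
The fit spends little of its penalty in a quiet window, even if $f^*$ jumps just outside it.

**Lemma 1 (Local Bound on the Penalty).** *There is a constant $K$ such that, if $(x,h)$ is quiet or $h\le K/n$, then*
$$\nu_\lambda\{I(x,h/2)\}\le C\Gamma_\lambda\,\lambda h^{1-2k},\qquad \Gamma_\lambda=(1+Wn^{-k}/\lambda)^2.$$

To turn this into an error bound, we approximate $f^*$ at a scale that depends on the location. Put
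$$\omega(x,h)=\inf_{q\in\Pi}\sup_{I(x,h)}|f^*-q|,\qquad b_\lambda(x)=\inf_{0<h\le1}\{\omega(x,h)+\lambda h^{-k}\}.$$
We index the tuning parameter by the size $u$ of the stochastic error. For $n^{-1/2}\le u\le1/\log n$, set
$$h_u=\frac1{nu^2},\qquad \lambda=uh_u^k=n^{-k}u^{1-2k},\qquad Z_u(x)=1+\frac{S_{I(x,h_u)}(\epsilon)}{uh_u}. \tag{4}$$

**Lemma 2 (Local Bound on the Error).** *Under (4), with $\Gamma=(1+W/\log n)^2$, every $x\in[0,1]$ satisfies*
$$|\hat f_\lambda(x)-f^*(x)|\le C\Gamma\{b_\lambda(x)+uZ_u(x)^2\}.$$

Chatterjee (2024) proved bounds of this type for $k=1$, and for a different estimator at higher orders. Local perturbations are also used for sup-norm bounds in arXiv:2612.09358. Our proof borrows the cutoff argument behind Caccioppoli's inequality (Giaquinta, 1983) and an absorption step from elliptic regularity (L. Simon, 1997).

The critical exponent $p_*$ comes from the next lemma. No logarithm is lost at $p=p_*$.

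**Lemma 3 (Size of the Approximation Error).** *If $P_\ell(f^*)\le V$ and $n^{-k}\le\lambda\le1$, then*
$$\|b_\lambda\|_{n,p}\le C\lambda^\beta,\qquad \sup_x b_\lambda(x)\le C\lambda^{(\ell-1)/a}.$$

Balancing $\lambda^\beta$ against $u$ gives the exponent
$$r_p=\frac{k\beta}{1+(2k-1)\beta}=\begin{cases}\dfrac{\ell}{2\ell+1},&p\le p_*,\\[2ex] \dfrac{\ell-1+1/p}{2\ell-1+(2-1/k)/p},&p>p_*.\end{cases} \tag{5}$$

**Theorem 2 (Exact Rates for One Fit).**

*(a) If $\lambda=n^{-k+(2k-1)r_p}$, then $\mathcal R_p(\hat f_\lambda)\le Cn^{-r_p}$.*

*Suppose in addition that the errors are $N(0,\sigma^2)$ with $\sigma>0$.*

*(b) Every data-dependent choice $\hat\lambda>0$ has $\mathcal R_p(\hat f_{\hat\lambda})\ge cn^{-r_p}$. If $p>p_*$ and $\ell<k$, there is moreover a fixed function $f^*(x)=c_0(x-\frac12)^{\ell-1}1(x>\frac12)$ for which, with probability tending to one,*
$$\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_{n,p}\ge cn^{-r_p}.$$

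*(c) The estimator (2) can be tuned to attain the minimax rate for $\mathcal R_p$ if and only if $p\le1+\ell/k$.*

At $p=2$, part (a) has the tuning order and rate of Theorem 1, now in expectation and uniformly in $f^*$. By part (b), no single value of $\lambda$ gives a faster MSE. However, Lemma 3 at $p=p_*$ shows that the approximation error is large at few points. We correct those points using fits with smaller $\lambda$.

Let $u_j=2^jn^{-1/2}$ and $\lambda_j=n^{-k}u_j^{1-2k}$ for $0\le j\le N$, where $N$ is the last index with $u_N\le1/\log n$. For $j\ge1$, put $d_j=\hat f_{\lambda_j}-\hat f_{\lambda_{j-1}}$. Given $\kappa>1$, choose the threshold
$$t_j=\sup\Big\{t\ge0:\ \frac1n\sum_{i=1}^n\exp\sqrt{\min(|d_j(x_i)|/u_j,\ t)}\le\kappa\Big\}\in[0,\infty], \tag{6}$$
and define
$$\tilde f=\hat f_{\lambda_0}+\sum_{j=1}^N\operatorname{sign}(d_j)\,(|d_j|-t_ju_j)_+ . \tag{7}$$
Rule (6) removes as much of $d_j$ as possible, subject to the removed part being of the size of noise.

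Data-driven thresholds for each level are familiar from wavelet estimation (Donoho and Johnstone, 1995; Juditsky, 1997). Hall et al. (1998) threshold differences of kernel estimators, and Davies and Kovac (2001) tune first-order total variation locally.

**Theorem 3 (Minimax Rates for Combined Fits).** *There is $\kappa_0$, depending only on $k$ and $\sigma$, with the following property. For any fixed $\kappa\ge\kappa_0$, every $\ell\le k$ and every $V>0$,*
$$\mathcal R_p(\tilde f)\le\begin{cases}Cn^{-\ell/(2\ell+1)},&p<2\ell+1,\\ Cn^{-s/(2\ell-1)}(\log n)^C,&p\ge2\ell+1.\end{cases}$$
*In particular,*
$$\sup_{P_\ell(f^*)\le V}E\|\tilde f-f^*\|_n^2\le Cn^{-2\ell/(2\ell+1)}.$$
*Under Gaussian errors, no estimator has a faster rate for any $p<2\ell+1$.*

The estimator $\tilde f$ does not depend on $\ell$, $V$ or $p$. With $k=3$, it raises the MSE exponent of Theorem 1 from $0.545$ to $0.667$ when $\ell=1$, and from $0.783$ to $0.800$ when $\ell=2$. It keeps the optimal exponent $6/7$ when $\ell=3$. The value of $\kappa_0$ supplied by our proof is conservative, and we do not study its practical calibration.

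## Appendix A. Local Behavior of the Penalized Estimator

This appendix proves Lemmas 1 and 2. The arguments are deterministic, and we abbreviate $\hat f=\hat f_\lambda$ and $\nu=\nu_\lambda$. Here and later, $\psi$ is a fixed smooth function with compact support in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. If $h\ge1/n$, then $I(x,h)$ contains at most $3nh$ design points.

Comparing the objective at $\hat f$ and at $\hat f+tv$ gives, for every $v\in\mathcal F_k$,
$$\langle y-\hat f,v\rangle_n\le\lambda\lim_{t\downarrow0}\frac{P_k(\hat f+tv)-P_k(\hat f)}t,\qquad |\langle y-\hat f,v\rangle_n|\le\lambda P_k(v). \tag{8}$$

If $v\in\mathcal F_k$ vanishes outside a closed interval $I\subset[0,1]$ and near at least one endpoint of $I$, then
$$|\langle z,v\rangle_n|\le S_I(z)\int_I|v'|\le |I|^{k-1}S_I(z)P_k(v). \tag{9}$$
For the first inequality, write $v(x_i)$ as the integral of $v'$ from that endpoint and exchange sum and integral. The second follows by repeatedly integrating $|v^{(k-1)}|\le P_k(v)$.

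The following lemma controls the lower derivatives of the fit by its local penalty.

**Lemma A.1.** *There is $K_0\ge1$ such that, for every closed interval $J\subset[0,1]$ of length $w\ge K_0/n$, every $q\in\Pi$ and $0\le j<k$,*
$$w^j\|(\hat f-q)^{(j)}\|_{L_\infty(J)}\le C\{w^{k-1}\nu(J^\circ)+\lambda w^{-k}+w^{-1}S_J(y-q)\},$$
*where $J^\circ$ is the interior of $J$.*

*Proof.* By Taylor's formula, $\hat f-q=\pi+g$ on $J$, where $\pi\in\Pi$ and $|g^{(j)}|\le w^{k-1-j}\nu(J^\circ)$ almost everywhere. Put $H=\sup_J|\pi|$. Let $\psi_J$ be $\psi$ rescaled to $J$, and let $v=\psi_J\pi$.

Equivalence of norms on $\Pi$ and rescaling give
$$\sup_J|\pi^{(j)}|\le Cw^{-j}H,\qquad P_k(v)\le Cw^{1-k}H.$$
They also show that $|\pi|\ge cH$ on a subinterval of length $cw$ in the middle half of $J$. For large $K_0$, it follows that $\langle\pi,v\rangle_n\ge cwH^2$.

At the design points in $J$ we have $\pi=(y-q)-(y-\hat f)-g$. Hence (8) and (9) yield
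$$cwH^2\le CH\{S_J(y-q)+\lambda w^{1-k}+w^k\nu(J^\circ)\}.$$
This bounds $H$. The claim follows from the bounds on $\pi^{(j)}$ and $g^{(j)}$. ∎

### Proof of Lemma 1

Let $M\ge2$ be an integer to be chosen in terms of $k$. Put $K=2MK_0$ and take $n\ge4K$. Let $\mathcal A$ consist of the pairs $(x,h)$ that are quiet or have $h\le K/n$, and define
$$A=\sup_{(x,h)\in\mathcal A}h^{2k-1}\nu\{I(x,h/2)\}.$$
This is finite because $\nu$ is finite. By monotonicity in $h$, it is enough to take the supremum over pairs with $h\ge K/n$. Fix such a pair, and write $I=I(x,h)$ and $I'=I(x,3h/4)$. If the pair is quiet, take $q$ from (3). Otherwise $h=K/n$, and we take $q=0$.

*Step 1: perturbation.* Choose a smooth $0\le\phi\le1$ that equals one on $I(x,h/2)$, vanishes on $[0,1]\setminus I'$, and satisfies $|\phi^{(j)}|\le Ch^{-j}$ for $j\le k$. With $g=\hat f-q$, set
$$T=\int\phi\,d\nu,\qquad R=\sum_{j<k}\binom kj\int_0^1|\phi^{(k-j)}g^{(j)}|.$$
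By Leibniz's rule, for $0<t\le1$,
$$P_k(\phi g)\le T+R,\qquad P_k(\hat f-t\phi g)\le P_k(\hat f)-tT+tR.$$
Taking $v=-\phi g$ in (8) gives
$$\lambda T\le\lambda R+\langle y-q-g,\phi g\rangle_n. \tag{10}$$

In the quiet case, drop the nonpositive term $-\langle g,\phi g\rangle_n$. Since $h\le1/4$, the function $\phi g$ vanishes near an endpoint of $I$. By (9) and (3), the remaining inner product is at most $\lambda(T+R)/2$. Thus $T\le3R$.

In the other case, $(y_i-g(x_i))g(x_i)\le W^2/4$, so the inner product in (10) is at most $hW^2$. Also $W^2\le\Gamma_\lambda\lambda^2n^{2k}$ and $n=K/h$.

In both cases, with $C_M$ depending on $k$ and $M$,
$$T\le3R+C_M\Gamma_\lambda\lambda h^{1-2k},\qquad h^{k-1}S_I(y-q)\le C_M\Gamma_\lambda\lambda. \tag{11}$$
The second bound follows from (3) in the first case and from $S_I(y)\le3hW$ in the second.

*Step 2: the remainder.* Divide $I'$ into $M$ equal intervals $J$. Their length $w$ lies in $[3h/(4M),3h/(2M)]$, so Lemma A.1 applies to each. Together with (11), it gives
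$$R\le C\sum_{j<k}h^{j-k}\sum_Jw^{1-j}\{w^{k-1}\nu(J^\circ)+\lambda w^{-k}+w^{-1}S_I(y-q)\}\le\frac{C_1}M\nu(I')+C_M\Gamma_\lambda\lambda h^{1-2k},$$
where $C_1$ does not depend on $M$.

*Step 3: absorption.* Six windows $I(x',h/8)$ with $x'\in I'$ cover $I'$. Each pair $(x',h/4)$ belongs to $\mathcal A$: either it inherits (3) because $I(x',h/4)\subset I$, or $h/4\le K/n$. Therefore $h^{2k-1}\nu(I')\le6\cdot4^{2k-1}A$.

Choose $M\ge36\cdot4^{2k-1}C_1$. Since $\nu\{I(x,h/2)\}\le T$, Steps 1 and 2 give
$$h^{2k-1}\nu\{I(x,h/2)\}\le A/2+C\Gamma_\lambda\lambda.$$
Taking the supremum yields $A\le2C\Gamma_\lambda\lambda$. ∎

### Proof of Lemma 2

Since $n^{-k}/\lambda=u^{2k-1}\le1/\log n$, we have $\Gamma_\lambda\le\Gamma$. Write $Z=Z_u(x)$, $B=b_\lambda(x)+uZ^2$ and $D=4^{k+2}$. Define $h$ by $\lambda h^{-k}=DB$. Then $(h/h_u)^k\le(DZ^2)^{-1}$, so $h\le h_u/4\le1/4$.

Choose $h'\le1$ with $\omega(x,h')+\lambda h'^{-k}<2B$. Then $h'>h$, so some $q\in\Pi$ satisfies $|f^*-q|\le2B$ on $I(x,h)$.

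Suppose first that $h\ge K/n$. Using $(k-1)/k\ge1/2$,
$$h^{k-1}S_{I(x,h)}(y-q)\le6h^kB+\lambda(h/h_u)^{k-1}Z\le\lambda(6/D+D^{-1/2})\le2^{-k}\lambda.$$
Thus $(x,h)$ is quiet. Lemma 1, and Lemma A.1 on $I(x,h/2)$, give $|\hat f(x)-q(x)|\le C\Gamma\lambda h^{-k}\le C\Gamma B$. Adding $|q(x)-f^*(x)|\le2B$ proves the claim.

If $h<K/n$, apply Lemma 1 to $(x,K/n)$, and Lemma A.1 to $I(x,K/(2n))$ with $q=0$. Since $|f^*(x)|\le W\le\Gamma\lambda n^k$, we obtain
$$|\hat f(x)|+|f^*(x)|\le C\Gamma\lambda n^k\le C\Gamma\lambda h^{-k}\le C\Gamma B.\qquad∎$$

## Appendix B. Approximation by Local Polynomials

We prove Lemma 3 using an adaptive dyadic partition, in the manner of Birman and Solomjak (1967). A Vitali-type selection avoids paying once for each scale at $p=p_*$.

### Proof of Lemma 3

For a closed interval $I$, let $V\mu(I)$ be the variation of $f^{*(\ell-1)}$ on $I\cap[0,1]$. The values of $\mu$ on disjoint intervals sum to at most one. Taylor's formula gives
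$$\omega(x,h)\le V(2h)^{\ell-1}\mu\{I(x,h)\}. \tag{12}$$
Taking $h=\lambda^{1/a}$ proves the uniform bound.

Consider the dyadic subintervals $Q$ of $(0,1]$, open on the left. Let $3Q$ be the closed concentric interval of three times the length. Call $Q$ *heavy* if $|Q|^a\mu(3Q)>\lambda$. A heavy interval has length greater than $\lambda^{1/a}\ge1/n$, so there are finitely many.

The maximal non-heavy intervals partition $(0,1]$. Each is either $(0,1]$ or a child of a heavy interval, and so contains at most $3n|Q|$ design points. On such an interval, (12) with $h=|Q|$ gives $b_\lambda\le C\lambda|Q|^{-k}$. Since $kp_*-1=a$,
$$\|b_\lambda\|_{n,p_*}^{p_*}\le C\lambda^{p_*}\Big(1+\sum_{Q\text{ heavy}}|Q|^{-a}\Big).$$

Go through the heavy intervals in order of increasing length. Select an interval if its triple is disjoint from the triples already selected. Every heavy $Q$ then has $3Q\cap3Q'\ne\emptyset$ for some selected $Q'$ with $|Q'|\le|Q|$. For a given $Q'$ and $j\ge0$, at most seven dyadic intervals of length $2^j|Q'|$ have this property. Consequently
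$$\sum_{Q\text{ heavy}}|Q|^{-a}\le14\sum_{Q'\text{ selected}}|Q'|^{-a}\le\frac{14}\lambda\sum_{Q'\text{ selected}}\mu(3Q')\le\frac{14}\lambda,$$
and hence
$$\|b_\lambda\|_{n,p_*}^{p_*}\le C\lambda^{\ell/k}. \tag{13}$$

Monotonicity of the norms now covers $p\le p_*$. For $p>p_*$, (13) and the uniform bound give
$$\|b_\lambda\|_{n,p}^p\le C\lambda^{\ell/k+(p-p_*)(\ell-1)/a}=C\lambda^{ps/a}.\qquad∎$$

## Appendix C. Convergence Rates

### C.1 Probabilistic facts

The window $I(x,h_u)$ contains at most $3nh_u$ design points, and $uh_u=(h_u/n)^{1/2}$. A sum over a subinterval is a difference of two partial sums. Doob's inequality for the exponential of the partial sums therefore gives
$$\Pr\{Z_u(x)>1+z\}\le2\exp\{-z^2/(24\sigma^2)\},\qquad z>0. \tag{14}$$
A union bound for $\max_i|\epsilon_i|$ shows that, for every fixed $r>0$,
$$E\Gamma^r\le C_r,\qquad \Pr(\Gamma>4)\le C_rn^{-r}. \tag{15}$$
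Lemma 2 and the Cauchy–Schwarz inequality now yield, under (4),
$$\{E|\hat f_\lambda(x_i)-f^*(x_i)|^p\}^{1/p}\le C\{b_\lambda(x_i)+u\}. \tag{16}$$

We also need the classical lower bound for Gaussian errors:
$$\inf_{\hat f}\mathcal R_p(\hat f)\ge\inf_{\hat f}\mathcal R_1(\hat f)\ge cn^{-\ell/(2\ell+1)}. \tag{17}$$
To verify it, write $\psi_{m,j}(x)=\psi(mx-j+1)$ and take $m=\lceil n^{1/(2\ell+1)}\rceil$. For small $c$, the functions $cm^{-\ell}\sum_{j=1}^mw_j\psi_{m,j}$, $w\in\{0,1\}^m$, satisfy $P_\ell\le V$. Changing one coordinate of $w$ gives a Kullback–Leibler divergence of at most a constant $\alpha$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $w$ then has worst-case expected Hamming error at least $me^{-\alpha}/4$. Decode $w_j$ from $\hat f$ by choosing the nearer candidate in $\|\cdot\|_{n,1}$ on the $j$th block. Each wrong coordinate contributes at least $cm^{-\ell-1}$ to the loss, which proves (17).

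### C.2 Proof of Theorem 3

Write $e_j=\hat f_{\lambda_j}-f^*$, $b_j=b_{\lambda_j}$ and $Z_j=Z_{u_j}$, and note that $h_{u_j}=4^{-j}$. For a random function $g$, use the norm $[g]_p=(E\|g\|_{n,p}^p)^{1/p}$.

For $1\le j\le N$, define the deterministic sets
$$B_j=\{x_i:b_{j-1}(x_i)>u_{j-1}\}.$$
Let $B_0$ be the whole design and $B_{N+1}=\emptyset$. These sets decrease with $j$, because $b_j$ decreases and $u_j$ increases. Put $\eta_j=\#B_j/n$ and $L_j=\log(1/\eta_j)$. Products such as $\eta_j^{1/p}L_j^2$ are read as zero when $\eta_j=0$.

On $B_m\setminus B_{m+1}$, substitute $\hat f_{\lambda_0}=\hat f_{\lambda_m}-\sum_{j\le m}d_j$ in (7). This shows that, at every design point,
$$|\tilde f-f^*|\le\sum_{j=0}^N1_{B_j\setminus B_{j+1}}|e_j|+\sum_{j=1}^N1_{B_j}\min(|d_j|,t_ju_j)+\sum_{j=1}^N1_{B_j^c}(|d_j|-t_ju_j)_+ . \tag{18}$$
We bound the three sums in turn.

*The first sum.* For $j<N$, we have $b_j\le u_j$ outside $B_{j+1}$. By (16), the $j$th term has norm at most $Cu_j\eta_j^{1/p}$. For $j=N$, the same bound holds with $C\|b_N\|_{n,p}$ added.

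*The second sum.* Let $w=\min(|d_j|/u_j,t_j)$. By (6) and continuity, the average of $e^{\sqrt w}$ is at most $\kappa$, including when $t_j=\infty$. If $\eta_j>0$, the inequality $\sqrt w\le L_j+(\sqrt w-L_j)_+$ gives
$$w^p\le C(L_j^{2p}+e^{\sqrt w-L_j}).$$
Hence $\|1_{B_j}w\|_{n,p}^p\le C\eta_j(L_j^{2p}+\kappa)$. The $j$th term therefore has norm at most $Cu_j\eta_j^{1/p}(1+L_j)^2$.

*The third sum.* Outside $B_j$ we have $b_j\le b_{j-1}\le u_{j-1}$. Also $Z_j\le2Z_{j-1}$ by (4). Lemma 2 thus gives
$$|d_j|\le(\Gamma/4)\,u_j\zeta_j^2\quad\text{on }B_j^c,\qquad \zeta_j=C_0Z_{j-1}, \tag{19}$$
where $C_0$ depends only on $k$. By (14), $Ee^{r\zeta_j(x)}\le M_r$ for every $r>0$, where $M_r$ depends only on $r,k,\sigma$. Set $\kappa_0=M_1+2$, and define
$$\Omega_j=\Big\{\Gamma\le4,\quad \frac1n\sum_ie^{\zeta_j(x_i)}\le\kappa-1\Big\}.$$

On $\Omega_j$ we have $t_j\ge L_j^2$. Indeed, at $t=L_j^2$ the points in $B_j$ contribute at most $\eta_je^{L_j}=1$ to the average in (6), and the other points contribute at most $\kappa-1$. If $B_j$ is empty, every $t$ is feasible and $t_j=\infty$. On $\Omega_j$, the $j$th term is consequently at most $u_j\zeta_j^21(\zeta_j>L_j)$. Its $p$th moment at any point is at most
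$$u_j^pe^{-L_j}E(\zeta_j^{2p}e^{\zeta_j})\le Cu_j^p\eta_j.$$

To bound $\Pr(\Omega_j^c)$, divide $(0,1]$ into $4^{j-1}$ equal blocks, open on the left. Let $X_m$ be the sum of $n^{-1}\{e^{\zeta_j(x_i)}-Ee^{\zeta_j(x_i)}\}$ over block $m$. Each block contains at most $2n4^{1-j}$ design points, so $(E|X_m|^r)^{1/r}\le C_r4^{-j}$ for $r\ge2$.

The variable $X_m$ depends only on the errors in blocks $m-1,m,m+1$. Variables whose indices agree modulo three are therefore independent. The Marcinkiewicz–Zygmund inequality, applied to each residue class, gives $(E|\sum_mX_m|^r)^{1/r}\le C_r2^{-j}$. By Markov's inequality and (15),
$$\Pr(\Omega_j^c)\le\Pr(\Gamma>4)+\Pr\Big(\sum_mX_m>1\Big)\le C_r2^{-jr}.$$
Take $r=4p$. By (19) and Cauchy–Schwarz, the part of the $j$th term on $\Omega_j^c$ has norm at most $Cu_j\Pr(\Omega_j^c)^{1/(2p)}\le Cn^{-1/2}2^{-j}$.

*Summation.* Substituting these bounds in (18),
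$$[\tilde f-f^*]_p\le C\Big\{n^{-1/2}+\|b_N\|_{n,p}+\sum_{j=1}^Nu_j\eta_j^{1/p}(1+L_j)^2\Big\}. \tag{20}$$
Let $u_*=n^{-\ell/(2\ell+1)}$. Markov's inequality and the critical bound (13) give
$$\eta_j\le C\lambda_{j-1}^{\ell/k}u_{j-1}^{-1-\ell/k}\le C(u_*/u_j)^{2\ell+1}. \tag{21}$$
Also $u_N>1/(2\log n)$, $k\ell/(k+\ell)\ge1/2$ and $k/a\ge1/(2\ell-1)$. Lemma 3 therefore gives
$$\|b_N\|_{n,p}\le C(\log n)^Cn^{-\min\{1/2,\ s/(2\ell-1)\}}. \tag{22}$$

Suppose $p<2\ell+1$. This is equivalent to $s/(2\ell-1)>\ell/(2\ell+1)$, so (22) is $o(u_*)$. Choose $\theta$ strictly between $1/(2\ell+1)$ and $1/p$. Then $\eta_j^{1/p}(1+L_j)^2\le C\eta_j^\theta$. By (21), the sum in (20) is at most
$$C\sum_ju_j\min\{1,(u_*/u_j)^{(2\ell+1)\theta}\}\le Cu_*,$$
because the terms decay geometrically on both sides of $u_j=u_*$. This proves the first bound, and (17) proves its optimality.

Suppose $p\ge2\ell+1$. If $B_j$ is nonempty, then $L_j\le\log n$, and Lemma 3 gives $u_{j-1}\le C\lambda_{j-1}^{(\ell-1)/a}$. The latter rearranges to $u_j\le Cn^{-(\ell-1)/(2\ell-1)}$. By (21),
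$$u_j\eta_j^{1/p}\le Cn^{-\ell/p}u_j^{1-(2\ell+1)/p}\le Cn^{-s/(2\ell-1)}.$$
There are $O(\log n)$ terms, and $s/(2\ell-1)<1/2$. The second bound follows from (20) and (22). ∎

### C.3 Proof of Theorem 2

Put $\rho=n^{-r_p}$ and $\lambda_*=n^{-k}\rho^{1-2k}$. By (5), $\lambda_*^\beta=\rho$ and $0<r_p<1/2$.

**Part (a).** Apply (16) with $u=\rho$, followed by Lemma 3. This gives $\mathcal R_p(\hat f_{\lambda_*})\le C(\lambda_*^\beta+\rho)\le C\rho$.

**Part (b).** For $p\le p_*$, the claim follows from (17). Let $p>p_*$, so that $\beta=s/a$. We show that large values of $\lambda$ smooth away a local feature, while small values fit the noise.

Let $\delta$ be $\lambda_*^{1/a}$ rounded up to a multiple of $1/n$. Since
$$\lambda_*^{1/a}=n^{-1/\{2\ell-1+(2-1/k)/p\}},$$
we have $\delta\to0$, $n\delta^{2\ell-1}/\log n\to\infty$, $\delta^a\asymp\lambda_*$ and $\delta^s\asymp\rho$. Define
$$f^*(x)=\delta^{\ell-1}G\Big(\frac{x-1/2}\delta\Big),\qquad G(z)=\begin{cases}c_0z^{\ell-1}1(z>0),&\ell<k,\\ c_0\psi(z),&\ell=k.\end{cases}$$
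The constant $c_0>0$ is chosen so that $P_\ell(f^*)\le V$ and $|f^*|\le V$. For $\ell<k$, this is the fixed function in the statement. In both cases $|G(z)|\le c_0\max(1,|z|)^{k-2}$.

*Large $\lambda$.* By a union bound, with probability tending to one every sum of $m$ consecutive errors, for every $m$, is at most $3\sigma(m\log n)^{1/2}$ in absolute value. On this event, for $\delta\le h\le1/2$,
$$S_{I(1/2,h)}(y)\le3c_0h\delta^{\ell-1}(h/\delta)^{k-2}+3\sigma(3h\log n/n)^{1/2}\le C_2\delta^{\ell-k+1}h^{k-1}. \tag{23}$$

For $\delta\le h\le1/4$, put $\lambda(h)=4^kC_2\delta^{\ell-k+1}h^{2k-2}$. Applying (23) at $2h$ shows that $(1/2,h)$ is quiet for $\lambda=\lambda(h)$. It also shows that every $(x,1/4)$ is quiet for $\lambda=\lambda(1/4)$. For these tuning parameters $\Gamma_\lambda\le4$, because $n^k\lambda(h)\ge c\rho^{1-2k}$ and $W\le V+3\sigma\sqrt{\log n}$. Lemma 1 gives
$$\nu_{\lambda(h)}\{I(1/2,h/2)\}\le C\delta^{\ell-k+1}/h,\qquad P_k(\hat f_{\lambda(1/4)})\le C\delta^{\ell-k+1}.$$

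Adding the optimality inequalities for two tuning parameters shows that $P_k(\hat f_\lambda)$ is nonincreasing in $\lambda$. Thus the second bound extends to all $\lambda\ge\lambda(1/4)$. For any fixed $L\ge2k$ and large $n$, we conclude that
$$\nu_\lambda\{I(1/2,k\delta)\}\le C\delta^{\ell-k}/L\qquad\text{for all }\lambda\ge\lambda(L\delta), \tag{24}$$
with $C$ independent of $L$.

Let $\nabla^kg(x)=\sum_{j=0}^k(-1)^j\binom kjg(x-j\delta)$, which vanishes for $g\in\Pi$. Take a design point $x\in[1/2+\delta/4,\,1/2+3\delta/4]$. All the points $x-j\delta$ are design points in $I(1/2,k\delta)$, and those with $j\ge1$ lie below $1/2$. Hence
$$\nabla^kf^*(x)=f^*(x)\ge c_04^{1-\ell}\delta^{\ell-1}.$$
Taylor's formula and (24) give $|\nabla^k\hat f_\lambda(x)|\le C\delta^{\ell-1}/L$.

Fix $L$ sufficiently large. Then $|\nabla^k(\hat f_\lambda-f^*)|\ge c\delta^{\ell-1}$ at no fewer than $n\delta/4$ design points. By Minkowski's inequality,
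$$\|\hat f_\lambda-f^*\|_{n,p}\ge c\delta^{\ell-1+1/p}\ge c\rho\qquad\text{for all }\lambda\ge\lambda(L\delta).$$

*Small $\lambda$.* The remaining values satisfy $\lambda\le\lambda(L\delta)\le C\lambda_*$. For a small fixed $\gamma>0$, take $m=\lfloor\gamma n\rho^2\rfloor$, so that $m\to\infty$ and $m/n\to0$. The variables $\xi_j=\langle\epsilon,\psi_{m,j}\rangle_n$, $1\le j\le m$, are independent centered Gaussians with variances of order $1/(nm)$. By Chebyshev's inequality, $\sum_j|\xi_j|\ge c(m/n)^{1/2}$ with probability tending to one.

The function $v=\sum_j\operatorname{sign}(\xi_j)\psi_{m,j}$ satisfies $|v|\le1$ and $P_k(v)\le Cm^k$. By (8), simultaneously for all the remaining $\lambda$,
$$\|\hat f_\lambda-f^*\|_{n,p}\ge\langle\hat f_\lambda-f^*,v\rangle_n\ge\sum_j|\xi_j|-C\lambda m^k\ge(c\gamma^{1/2}-C\gamma^k)\rho.$$
The constants do not depend on $\gamma$, so the last coefficient is positive for small $\gamma$.

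The two ranges together give $\inf_\lambda\|\hat f_\lambda-f^*\|_{n,p}\ge c\rho$ with probability tending to one. This implies the risk bound for every $\hat\lambda$.

**Part (c).** For $p\le p_*$, part (a) matches (17). For $p>p_*$, we have $\beta<\ell/(k+\ell)$, so (5) gives both $r_p<\ell/(2\ell+1)$ and $r_p<s/(2\ell-1)$. By part (b) and Theorem 3, the risk of every tuning of (2) then exceeds that of $\tilde f$ by a positive power of $n$. ∎
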